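# Dilation theorems for equilibrium resolvents and nonexpansive mappings: products of metric projections in larger spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms for bilevel split equilibrium problems are built from resolvents of monotone bifunctions in different Hilbert spaces. We compare such mappings with products of metric projections in a larger space. A mapping from a subset of $H_1$ into $H_2$ is realized by a product of $k\ge2$ proximal mappings of $H_1\oplus H_2$ if and only if it is $\cos^k(\pi/2k)$-Lipschitz. On a bounded set, and strictly below this constant, $k$ metric projections of $H_1\oplus H_2\oplus\mathbb R$ suffice. We deduce that every nonexpansive mapping is, uniformly on compact sets, a limit of products of projections onto half-spaces of that space. To approximate all nonexpansive self-mappings of $\mathbb R^d$, $d\ge2$, the least ambient dimension is exactly $2d$ for resolvents and exactly $2d+1$ for projections. If infinitely many dimensions are added, all the half-spaces can be chosen to contain the fixed point set. As an application, deep ReLU networks whose weight matrices have spectral norm at most one approximate every Euclidean $1$-Lipschitz mapping on compact sets.

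**MSC:** 47H09; 47H05; 47J25; 47A20; 52C25

**Keywords:** metric projection; resolvent; bilevel split equilibrium problem (BSEP); nonexpansive mapping; dilation; half-space; Lipschitz network

## 1 Introduction and preliminaries

All Hilbert spaces are real, and $\oplus$ denotes the Hilbert direct sum. If $K$ is a nonempty closed convex subset of a Hilbert space $H$, the metric projection $P_K$ is characterized by

$$z=P_Kx\iff z\in K\ \text{ and }\ \langle x-z,y-z\rangle\le0\ \text{ for all }y\in K.\tag{1.1}$$

A mapping is *nonexpansive* if it is $1$-Lipschitz. A mapping $J:H\to H$ is *firmly nonexpansive* if $\|Jx-Jy\|^2\le\langle Jx-Jy,x-y\rangle$ for all $x,y$. Equivalently,

$$\|Jx-Jy\|^2+\|(x-y)-(Jx-Jy)\|^2\le\|x-y\|^2.\tag{1.2}$$

For a proper lower semicontinuous convex function $\varphi$, we have $z=\operatorname{prox}_\varphi x$ exactly when $x-z\in\partial\varphi(z)$. Projections and proximal mappings are firmly nonexpansive [2]. Half-spaces are always closed, and a *product* means a finite composition.

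Consider bifunctions $F:K\times K\to\mathbb R$ with the usual properties [3]:

- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

Write $\mathrm{EP}(F)=\{p\in K:F(p,y)\ge0\text{ for all }y\in K\}$. For $r>0$, the *resolvent* $T_r^Fx$ is the point $z\in K$ such that $F(z,y)+\frac1r\langle y-z,z-x\rangle\ge0$ for all $y\in K$. There are three successively smaller classes of resolvents.

**Example A** If $F(x,y)=\varphi(y)-\varphi(x)$ with $\varphi:K\to\mathbb R$ convex and lower semicontinuous, then $T_r^F$ is a proximal mapping. We call it an *optimization resolvent*.

**Example B** If $F=0$, then $T_r^F=P_K$.

**Example C** If $F=0$ and $K=\{x:\langle a,x\rangle\le b\}$ with $\|a\|=1$, then $T_r^Fx=x-(\langle a,x\rangle-b)_+a$. We call this a *half-space projection*.

Building on split feasibility and split equilibrium problems [5, 6], He and Du [1] introduced the following model. Let $f,g,h$ be bifunctions on closed convex sets $C\subset H_1$, $Q\subset H_2$, $K\subset H_3$. Let $A:H_1\to H_3$ and $B:H_2\to H_3$ be bounded linear operators.

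(BSEP) Find a point of $\Omega=\{(p,q)\in\mathrm{EP}(f)\times\mathrm{EP}(g):Ap=Bq\in\mathrm{EP}(h)\}$.

Before its shrinking projection step, their algorithm evaluates the mapping

$$\begin{cases}u=T_r^fx,\qquad v=T_r^gy,\qquad w=T_r^h\big(\tfrac12Au+\tfrac12Bv\big),\\[2pt] \Psi_r(x,y)=\big(P_C(u-\xi A^*(Au-w)),\ P_Q(v-\xi B^*(Bv-w))\big).\end{cases}\tag{1.3}$$

This model is general in two ways. It uses arbitrary monotone bifunctions, with convex optimization as a special case, and it passes between different spaces. In a fixed space, general resolvents and the classes of Examples A-C are different. We ask how much of that difference remains when a change of space is allowed.

(DP) *Dilation problem.* Which mappings from $H_1$ into $H_2$ are products, or limits of products, of resolvents of each class in a space containing $H_1$ and $H_2$? How many factors and how many dimensions are needed? Can every factor leave the solution set fixed?

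Several known results bear on (DP), and we use ideas from them.

*Linear operators.* Oikhberg [7] described the strict linear contractions of a separable Hilbert space that are products of orthogonal projections. Turning a vector by many projections with little loss of length is a classical device; see, for example, [8, 9].

*Convex representations.* Fitzpatrick [10] represented monotone operators by convex functions, and Reich and Simons [11] used this to extend Lipschitz mappings. Azagra, Le Gruyer and Mudarra [12] wrote any Lipschitz mapping as a partial gradient of a smooth convex function on $H_1\oplus H_2$. Their formula is essentially the case $k=2$ of Theorem 2.1(a), where a factor $1/2$ is lost.

*Continuous contractions.* A contraction of a finite subset of $\mathbb R^d$ can be carried out continuously in $\mathbb R^{2d}$ [13, 14]. The dimension $2d$ is necessary for this [15, 16]. Our lower bound starts from the simplex with flaps used in those works. Brehm [17] interpolated finite contractions by piecewise isometries, using folds in bisecting hyperplanes.

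*Lipschitz networks.* Anil, Lucas and Grosse [18] proved a universal approximation theorem for scalar sorting networks under $\infty$-norm constraints on the weights. They asked whether it holds under spectral norm constraints. See [19] for related limitations and [20] for a scalar density theorem for residual networks.

We show that, in the limit, half-space projections already produce every nonexpansive mapping. For exact factorization we find the sharp Lipschitz constant, and for self-mappings of $\mathbb R^d$ with $d\ge2$ we find the least ambient dimension. The question from [18] then has a positive answer, even for vector-valued mappings and the ReLU activation. To our knowledge these results are new, apart from the cases credited above.

Section 2 states the results, Section 3 proves them, and Section 4 works out an example.

## 2 Dilation theorems and their consequences for BSEP

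For an integer $k\ge2$, put

$$c_k=\cos^k\frac{\pi}{2k}.$$

Then $c_2=\frac12$ and $1-\frac{\pi^2}{8k}\le c_k<1$.

**Theorem 2.1** *Let $D$ be a nonempty subset of $H_1$, let $S:D\to H_2$, and let $k\ge2$.*

(a) *$S$ is $c_k$-Lipschitz if and only if there are proper lower semicontinuous convex functions $\varphi_1,\dots,\varphi_k$ on $H_1\oplus H_2$ such that*
$$\operatorname{prox}_{\varphi_k}\cdots\operatorname{prox}_{\varphi_1}(x,0)=(0,Sx)\quad\text{for all }x\in D.$$

(b) *If $D$ is bounded and $S$ is $L$-Lipschitz with $L<c_k$, then there are nonempty closed convex sets $C_1,\dots,C_k\subset H_1\oplus H_2\oplus\mathbb R$ such that*
$$P_{C_k}\cdots P_{C_1}(x,0,0)=(0,Sx,0)\quad\text{for all }x\in D.$$

(c) *Let $H_3$ be any Hilbert space. If $J_1,\dots,J_k$ are firmly nonexpansive mappings of $H_1\oplus H_2\oplus H_3$ and $J_k\cdots J_1(x,0,0)=(0,Sx,0)$ on $D$, then $S$ is $c_k$-Lipschitz.*

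Thus any mapping between orthogonal subspaces that is realized by $k$ equilibrium resolvents is also realized by $k$ proximal mappings. For mappings with values in the original space we have the following version.

**Corollary 2.1** *Let $k\ge4$ be even, let $D\subset H$ be nonempty and bounded, and let $S:D\to H$ be $L$-Lipschitz with $L<\cos^k(\pi/k)$. Then there are closed convex sets $C_1,\dots,C_k\subset H\oplus H\oplus\mathbb R$ such that*
$$P_{C_k}\cdots P_{C_1}(x,0,0)=(Sx,0,0)\quad\text{for all }x\in D.$$
*The constant $\cos^k(\pi/k)$ cannot be increased. In particular, the Picard iteration of any strict contraction of a bounded set into itself is reproduced exactly by a method of cyclic projections.*

**Theorem 2.2** *Let $D\subset H_1$ be compact, let $T:D\to H_2$ be nonexpansive, and let $\varepsilon>0$. There is a product $\Pi$ of half-space projections of $H_1\oplus H_2\oplus\mathbb R$ such that*
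$$\|\Pi(x,0,0)-(0,Tx,0)\|<\varepsilon\quad\text{for all }x\in D.$$
*If $H_1=H_2$, the same holds with $(Tx,0,0)$ in place of $(0,Tx,0)$.*

Let $N\ge d$. Call a class of self-mappings of $\mathbb R^N$ *universal for $\mathbb R^d$* if it has the following property. For every nonexpansive $T:\mathbb R^d\to\mathbb R^d$, every compact $D\subset\mathbb R^d$ and every $\varepsilon>0$, some product $\Pi$ of members of the class satisfies $\|\Pi(x,0)-(Tx,0)\|<\varepsilon$ on $D$.

**Theorem 2.3** *Let $N\ge d\ge2$.*

(a) *The resolvents of bifunctions satisfying* (A1)-(A4) *in $\mathbb R^N$ are universal for $\mathbb R^d$ if and only if $N\ge2d$. The same is true of optimization resolvents.*

(b) *The metric projections of $\mathbb R^N$ are universal for $\mathbb R^d$ if and only if $N\ge2d+1$. The same is true of half-space projections.*

Outer approximation methods use only half-spaces that contain the solution set. The next theorem describes exactly what products of such projections can approximate when infinitely many extra dimensions are available.

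**Theorem 2.4** *Let $Z\subset H$ be nonempty, closed and convex, and let $T:H\to H$. The following are equivalent.*

(i) *$T$ is nonexpansive and fixes every point of $Z$.*

(ii) *For every compact $D\subset H$ and $\varepsilon>0$, there is a product $\Pi$ of projections onto half-spaces of $H\oplus\ell^2$, each containing $Z\times\{0\}$, such that $\|\Pi(x,0)-(Tx,0)\|<\varepsilon$ on $D$.*

The theorem applies to $T=T_r^F$ and $Z=\mathrm{EP}(F)$ whenever this set is nonempty. For BSEP, one sequence of half-spaces follows all iterations of (1.3) from a compact set of starting points.

**Corollary 2.2** *Let $f,g,h$ satisfy* (A1)-(A4), *and suppose $\Omega\ne\emptyset$. Let $r_n>0$, and let $\xi>0$ satisfy $\xi\max\{\|A\|^2,\|B\|^2\}\le2$. For every compact $D\subset H_1\oplus H_2$ and $\varepsilon>0$, there are half-spaces $G_j\supset\Omega\times\{0\}$ of $(H_1\oplus H_2)\oplus\ell^2$ and integers $k_1\le k_2\le\cdots$ such that*
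$$\big\|P_{G_{k_n}}\cdots P_{G_1}(z,0)-(\Psi_{r_n}\cdots\Psi_{r_1}z,0)\big\|<\varepsilon\quad\text{for all }z\in D,\ n\ge1.$$

Let $\sigma$ denote the coordinatewise positive part. A *normalized ReLU network* is a mapping $A_l\circ\sigma\circ A_{l-1}\circ\cdots\circ\sigma\circ A_0$, where the $A_i$ are affine mappings between Euclidean spaces whose linear parts have operator norm at most one. Its *width* is the largest dimension in which $\sigma$ acts. Every such network is nonexpansive.

**Corollary 2.3** *Every nonexpansive mapping from a compact subset of $\mathbb R^{d_1}$ into $\mathbb R^{d_2}$ is a uniform limit of normalized ReLU networks of width $d_1+d_2+1$. If $d_1=d_2\ge2$, no smaller width has this property.*

**Remark 2.1** The sorting activation $(s,t)\mapsto(\max\{s,t\},\min\{s,t\})$ of [18] returns $s_+$ as its first output when $t=0$. Inserting zero coordinates and deleting coordinates are nonexpansive linear operations. Hence sorting networks with spectral norms at most one are also universal. This is consistent with the result in [18] that normalized ReLU networks cannot represent $|x|$ *exactly*.

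The proofs use the following standard facts.

**Lemma 2.1** ([3, 4]) *Under* (A1)-(A4), *the resolvent $T_r^F:H\to K$ is well defined and firmly nonexpansive. Its fixed point set is $\mathrm{EP}(F)$, which is closed and convex.*

**Lemma 2.2** *For $x,y\in H$ and $t\in[0,1]$,*
$$\|(1-t)x+ty\|^2+t(1-t)\|x-y\|^2=(1-t)\|x\|^2+t\|y\|^2.$$

**Lemma 2.3** (a) *Two nonexpansive mappings that differ by at most $\varepsilon$ on a $\delta$-net of $D$ differ by at most $\varepsilon+2\delta$ on $D$.*

(b) *If $\Pi_2$ is nonexpansive, then*
$$\|\Pi_2\Pi_1z-R_2R_1z\|\le\|\Pi_1z-R_1z\|+\|\Pi_2R_1z-R_2R_1z\|.$$

Both parts of Lemma 2.3 follow from the triangle inequality. They allow us to work on finite sets and to approximate a product one factor at a time.

## 3 Proofs of Theorems 2.1-2.4

### 3.1 Proof of Theorem 2.1 and Corollary 2.1

We begin with necessity. Let $J_1,\dots,J_k$ be firmly nonexpansive, fix points $z,z'$, and put
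$$v_0=z-z',\qquad v_j=J_j\cdots J_1z-J_j\cdots J_1z'.$$
Suppose $v_k\ne0$. Then every $v_j$ is nonzero and $\|v_j\|^2\le\langle v_j,v_{j-1}\rangle$. Hence the angle $\theta_j$ between $v_{j-1}$ and $v_j$ lies in $[0,\pi/2)$, and $\|v_j\|\le\|v_{j-1}\|\cos\theta_j$.

The angle $\theta$ between $v_0$ and $v_k$ is at most $\sum_j\theta_j$. Since $\log\cos$ is concave and decreasing on $[0,\pi/2)$, we get
$$\|v_k\|\le\cos^k(\theta/k)\,\|v_0\|.\tag{3.1}$$
Taking $\theta=\pi/2$ proves (c) and the "if" part of (a).

Now suppose that $S$ is $c_k$-Lipschitz, so that $T=S/c_k$ is nonexpansive. Put $\delta=\pi/(2k)$ and
$$\alpha_j=\cos^j\!\delta\,\cos j\delta,\qquad\beta_j=\cos^j\!\delta\,\sin j\delta\qquad(0\le j\le k).$$
The addition formulas give
$$\alpha_{j-1}-\alpha_j=\cos^{j-1}\!\delta\,\sin\delta\,\sin j\delta,\qquad\beta_j-\beta_{j-1}=\cos^{j-1}\!\delta\,\sin\delta\,\cos j\delta.$$
Consequently,
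$$s_j:=\alpha_j(\alpha_{j-1}-\alpha_j)=\beta_j(\beta_j-\beta_{j-1})\ge0\qquad(1\le j\le k).$$
For $x\in D$, define
$$p_j(x)=(\alpha_jx,\beta_jTx),\qquad g_j(x)=p_{j-1}(x)-p_j(x),\qquad e(x)=\|x\|^2-\|Tx\|^2.$$
Then $p_0(x)=(x,0)$ and $p_k(x)=(0,Sx)$. For $x,y\in D$,
$$\begin{aligned}\langle g_j(x),p_j(y)-p_j(x)\rangle&=s_j\big(\langle x,y-x\rangle-\langle Tx,Ty-Tx\rangle\big)\\&=\frac{s_j}2\big(e(y)-e(x)-\|x-y\|^2+\|Tx-Ty\|^2\big)\\&\le\frac{s_j}2\big(e(y)-e(x)\big).\end{aligned}\tag{3.2}$$
In the manner of Fitzpatrick [10], define
$$\varphi_j(z)=\sup_{x\in D}\Big\{\frac{s_j}2e(x)+\langle g_j(x),z-p_j(x)\rangle\Big\}.\tag{3.3}$$
This function is convex and lower semicontinuous. By (3.2), the supremum at $z=p_j(y)$ is attained at $x=y$. Hence $\varphi_j$ is proper and $g_j(y)\in\partial\varphi_j(p_j(y))$. This means that $\operatorname{prox}_{\varphi_j}p_{j-1}(y)=p_j(y)$, which proves (a).

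Under the assumptions of (b), $T$ has a Lipschitz constant $\lambda<1$. Since $D$ is bounded, $e$ is bounded and Lipschitz on $D$. For large $M$, the function
$$w(x)=\sqrt{M+e(x)}$$
is therefore well defined and $\sqrt{1-\lambda^2}$-Lipschitz on $D$. Thus $\widehat T=(T,w):D\to H_2\oplus\mathbb R$ is nonexpansive, and
$$\|x\|^2-\|\widehat Tx\|^2=-M\quad\text{for all }x\in D.$$

Repeat the construction with $\widehat T$ in place of $T$. The last expression in (3.2) is now zero. For $j<k$, let $C_j$ be the closed convex hull of $p_j(D)$. Then $\langle g_j(x),z-p_j(x)\rangle\le0$ for all $z\in C_j$, so (1.1) gives
$$P_{C_j}p_{j-1}(x)=p_j(x).$$
Finally, take $C_k=\{0\}\times H_2\times\{0\}$. Since $\beta_{k-1}=c_k$, we have $P_{C_k}p_{k-1}(x)=(0,Sx,0)$. This proves (b). ∎

*Proof of Corollary 2.1.* Write $k=2l$, so that $c_l^2=\cos^k(\pi/k)$. By Theorem 2.1(b), a product of $l$ projections takes $(x,0,0)$ to $(0,Sx/c_l,0)$. Now project successively onto the closed subspaces
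$$\Big\{\Big(u\sin\frac{j\pi}{k},\ u\cos\frac{j\pi}{k},\ 0\Big):u\in H\Big\},\qquad j=1,\dots,l.\tag{3.4}$$
These projections take $(0,u,0)$ to $(c_lu,0,0)$, which gives the factorization.

For sharpness, let $Sx=-Lx$ on a set with at least two points. Then (3.1), with $\theta=\pi$, forces $L\le\cos^k(\pi/k)$. The last assertion holds because $\cos^k(\pi/k)\to1$. ∎

### 3.2 Proof of Theorem 2.2

**Lemma 3.1** *In any Hilbert space, a metric projection $P_C$ is, on each compact set, a uniform limit of products of half-space projections of the same space.*

*Proof.* By Lemma 2.3(a), it suffices to treat a finite set $X$. For $x\in X\setminus C$, put
$$u_x=\frac{x-P_Cx}{\|x-P_Cx\|}.$$
Let $U$ be the finite set of these unit vectors. Choose $q\in(0,1)$ such that $\langle u,u'\rangle\le q$ for distinct $u,u'\in U$. Write $h_C(u)=\sup_{z\in C}\langle u,z\rangle$. By (1.1), $h_C(u_x)=\langle u_x,P_Cx\rangle$.

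Suppose that the current image of each $x\in X\setminus C$ is $P_Cx+t_xu_x$, where $0\le t_x\le t$. This holds initially for some $t$. For $u\in U$, project onto
$$G_u=\{z:\langle u,z\rangle\le h_C(u)+qt\}.$$
Points of $C$ do not move. If $u_x\ne u$, then
$$\langle u,P_Cx+t_xu_x\rangle\le h_C(u)+qt,$$
so the image of $x$ does not move either. If $u_x=u$, the projection replaces $t_x$ by $\min\{t_x,qt\}$.

After one pass through $U$, the same description therefore holds with $qt$ in place of $t$. Repeating these passes proves the lemma. ∎

To prove Theorem 2.2, choose $\lambda\in(0,1)$ with $(1-\lambda)\|Tx\|<\varepsilon/2$ on $D$, and choose $k$ with $c_k>\lambda$. Theorem 2.1(b) represents $\lambda T$ by $k$ metric projections. By Lemmas 3.1 and 2.3(b), their product can be approximated within $\varepsilon/2$ on $D\times\{0\}\times\{0\}$ by a product of half-space projections. For the second assertion, use Corollary 2.1 instead of Theorem 2.1(b). ∎

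### 3.3 Proof of Theorem 2.3 and Corollary 2.3

Theorem 2.2 gives sufficiency in (b) for $N=2d+1$.

For sufficiency in (a) with $N=2d$, apply Theorem 2.1(a), with $l$ factors, to $c_lT$ on a finite net of $D$. The functions (3.3) are then real-valued, so their proximal mappings are optimization resolvents. Follow them by the projections onto the subspaces (3.4), with the last coordinate omitted. On the net, the product sends $(x,0)$ to $(c_l^2Tx,0)$. Let $l\to\infty$ and use Lemma 2.3(a).

For larger $N$, let every factor act as the identity on the extra coordinates.

For necessity we construct one mapping that cannot be approximated. Let $v_0,\dots,v_d\in\mathbb R^d$ be the vertices of a regular simplex with
$$\|v_i\|=1,\qquad\langle v_i,v_j\rangle=-1/d\quad(i\ne j).$$
Their only linear relations are the multiples of $\sum_iv_i=0$. Let $\Gamma\subset\mathbb R^d\oplus\mathbb R^d$ consist of the points
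$$o=(0,0),\qquad m=\Big(-\frac{v_0}d,-\frac{v_0}2\Big),\qquad a_j=(v_j,0),$$
$$b_{ij}=(v_j,-v_i),\qquad b'_{ij}=(2v_j,-v_i)\qquad(i\ne j).$$
The points $a_j,b_{ij}$ correspond to the simplex with flaps of [15, 16]. The other points are added to obtain the bound $2d+1$. Note that $m$ is the centroid of $\{a_j,b_{0j}:j\ne0\}$.

Put
$$\psi(p)=\max\Big\{0,\ \max_i\big(-\langle v_i,p\rangle-1/d\big)\Big\},\qquad T_*=2\operatorname{prox}_\psi-I.$$
The mapping $T_*$ is nonexpansive. By inspecting which affine pieces of $\psi$ are active at $0$, $-v_0/d$, $v_j$ and $2v_j$, we see that $g\in\partial\psi(p)$ for every $(p,g)\in\Gamma$. Hence
$$T_*(p+g)=p-g\quad\text{for all }(p,g)\in\Gamma.\tag{3.5}$$

Call a pair $(p,g),(p',g')$ of distinct points of $\Gamma$ a *bar* if $\langle p-p',g-g'\rangle=0$. Its length is the distance between the two points in $\mathbb R^{2d}$. Both $(p,g)\mapsto p+g$ and $(p,g)\mapsto p-g$ preserve the lengths of bars.

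**Lemma 3.2** *Suppose that $z:\Gamma\to\mathbb R^N$ preserves the lengths of all bars and that $z(o)=0$. Then there are linear isometries $U,V:\mathbb R^d\to\mathbb R^N$ and $\kappa\in[-1,1]$ such that*
$$U^*V=\kappa I,\qquad z(p,g)=Up+Vg\quad\text{on }\Gamma.$$

*Proof.* Call a subset of $\Gamma$ a *panel* if all its pairs are bars. On a panel, $z$ is an isometry. It therefore preserves affine relations and inner products of differences within that panel.

The set $\{o,a_0,\dots,a_d\}$ is a panel. Hence $z(a_j)=Uv_j$ for a linear isometry $U$.

For fixed $i$, the set $\{a_j,b_{ij}:j\ne i\}$ is a panel, because $v_j-v_l\perp v_i$ for $j,l\ne i$. Thus
$$w_i=z(a_j)-z(b_{ij})$$
is a unit vector that does not depend on $j\ne i$, and it is orthogonal to $U(v_j-v_l)$ for $j,l\ne i$. These differences $v_j-v_l$ span $v_i^\perp$. So $U^*w_i=\kappa_iv_i$ for some $\kappa_i\in[-1,1]$.

For fixed $j$, the set $\{a_j\}\cup\{b_{ij}:i\ne j\}$ is a panel. Given $i\ne l$, we can choose $j\notin\{i,l\}$ because $d\ge2$. It follows that $\langle w_i,w_l\rangle=\langle v_i,v_l\rangle$. Hence $w_i=Vv_i$ for a linear isometry $V$. Now
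$$\sum_i\kappa_iv_i=U^*V\sum_iv_i=0,$$
so all $\kappa_i$ have a common value $\kappa$, and $U^*V=\kappa I$.

This proves the formula for $z$ at $o$, $a_j$ and $b_{ij}$. It also holds at $m$, since $\{m\}\cup\{a_j,b_{0j}:j\ne0\}$ is a panel.

For fixed $j$, the set $\{b_{ij},b'_{ij}:i\ne j\}$ is a panel. Thus $r_j=z(b'_{ij})-z(b_{ij})$ is a unit vector independent of $i$. For fixed $i$, the set $\{b_{ij},b'_{ij}:j\ne i\}$ is also a panel, and $b'_{ij}-b'_{il}=2(b_{ij}-b_{il})$. Choosing $i\notin\{j,l\}$ gives $r_j-r_l=U(v_j-v_l)$.

Therefore $r_j=Uv_j+y$ for a single vector $y$. Since $\|r_j\|=1$, we have $2\langle Uv_j,y\rangle+\|y\|^2=0$. Summing over $j$ gives $y=0$, which proves the formula at $b'_{ij}$. ∎

**Lemma 3.3** *The points $o$ and $m$ lie in the interior of $\operatorname{conv}\Gamma$ in $\mathbb R^{2d}$.*

*Proof.* The points $a_j,b_{ij}$ affinely span $\mathbb R^{2d}$ and have centroid $o$. So $o$ is interior.

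Suppose that a nonzero linear functional $\Lambda$ attains its maximum over $\Gamma$ at $m$. Since $o$ is interior, $\Lambda(m)>0$. Since $m$ is the centroid of $\{a_j,b_{0j}:j\ne0\}$, we have $\Lambda(a_1)=\Lambda(b_{01})=\Lambda(m)$. But $b'_{01}=a_1+b_{01}$, so $\Lambda(b'_{01})=2\Lambda(m)>\Lambda(m)$. This is a contradiction. ∎

Necessity in Theorem 2.3 follows from the next proposition, which also permits affine factors.

**Proposition 3.1** *Let $N\ge d\ge2$. Let $\Pi_n$ be products of self-mappings of $\mathbb R^N$ such that $\Pi_n(p+g,0)\to(p-g,0)$ for all $(p,g)\in\Gamma$.*

(i) *If each factor is firmly nonexpansive or is a nonexpansive affine mapping, then $N\ge2d$.*

(ii) *If each factor is a metric projection or a nonexpansive affine mapping, then $N\ge2d+1$.*

*Proof.* Apply the factors of $\Pi_n$ one at a time, starting from $z_0(p,g)=(p+g,0)$. This gives a finite chain of configurations $z_j:\Gamma\to\mathbb R^N$, along which all pairwise distances are nonincreasing.

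Let $\lambda_j\ge0$ be the decrease at step $j$ of the sum of the squared lengths of the bars. By hypothesis,
$$\eta_n:=\sum_j\lambda_j\to0.$$
This gives the following compactness property.

(∗) Choose one configuration from each of infinitely many chains, and translate it so that $o$ is sent to $0$. The resulting sequence is bounded, and each of its cluster points has the form given in Lemma 3.2.

For any configuration $z$, define
$$\chi(z)=d\Big(\|z(m)-z(o)\|^2-\frac1{d^2}-\frac14\Big).$$
For a configuration as in Lemma 3.2, we have $\chi(z)=\kappa$. Along the $n$th chain, $\chi$ decreases from $1$ to a value that tends to $-1$ as $n\to\infty$.

We next bound the change of $\chi$ in one step. The pairs $\{o,a_1\}$ and $\{a_1,m\}$ are bars. At a firmly nonexpansive step, (1.2) applied to these two bars shows that the vector $z(m)-z(o)$ changes by at most $2\sqrt{\eta_n}$. This vector is uniformly bounded, so $\chi$ changes by $O(\sqrt{\eta_n})$.

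At an affine step with linear part $W$, the quadratic form $q(v)=\|v\|^2-\|Wv\|^2$ is nonnegative. Hence $q(v+v')\le2q(v)+2q(v')$. Applied to the same two bars, this gives
$$0\le\chi(z_{j-1})-\chi(z_j)\le2d\lambda_j.\tag{3.6}$$

So the largest change of $\chi$ in one step tends to zero with $n$. We can therefore choose configurations from the successive chains with $\chi\to0$. By (∗), there are linear isometries $U,V:\mathbb R^d\to\mathbb R^N$ with $U^*V=0$. Thus $N\ge2d$, which proves (i).

For (ii), it remains to exclude $N=2d$. If $|\kappa|\le\frac12$ in Lemma 3.2, then
$$\|Up+Vg\|^2\ge\tfrac12\big(\|p\|^2+\|g\|^2\big).$$
So $(p,g)\mapsto Up+Vg$ is an isomorphism of $\mathbb R^{2d}$. By Lemma 3.3, both $z(o)$ and $z(m)$ are then interior to $\operatorname{conv}z(\Gamma)$. This property persists under small perturbations of $z$. By (∗), for large $n$ it holds for every configuration $z_j$ of the $n$th chain with $|\chi(z_j)|\le\frac12$.

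Consider the steps that end in these configurations. They are consecutive, and together they decrease $\chi$ by at least $\frac12$ when $n$ is large.

Suppose that one of them is a projection $P_C$. Then $\operatorname{conv}z_j(\Gamma)\subset C$, so $z_j(o)$ and $z_j(m)$ are interior points of $C$. A point whose projection is interior to $C$ is equal to its projection. Hence this step moves neither of the two points, and $\chi$ does not change.

By (3.6), the affine steps together decrease $\chi$ by at most $2d\eta_n$. This is a contradiction for large $n$. ∎

By (3.5), the proposition applies to any approximation of $T_*$ on the finite set $\{p+g:(p,g)\in\Gamma\}$. The proof of Theorem 2.3 is complete. ∎

*Proof of Corollary 2.3.* Put $N=d_1+d_2+1$, and let $G=\{z\in\mathbb R^N:\langle a,z\rangle\ge b\}$ with $\|a\|=1$. Choose an orthogonal matrix $O$ with first row $a$, and put $\beta=(-b,M,\dots,M)$. Then
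$$P_Gz=O^*\big(\sigma(Oz+\beta)-\beta\big)\quad\text{whenever }\|z\|\le M.$$
Use this formula, with $M$ large, for each factor in Theorem 2.2. Add the embedding $x\mapsto(x,0,0)$ at the input and the coordinate projection onto $\mathbb R^{d_2}$ at the output. After merging adjacent affine mappings, we obtain a normalized ReLU network of width $N$.

Now let $d_1=d_2=d\ge2$. The mapping $\sigma$ is the projection onto the nonnegative orthant. After padding with zero coordinates, a network of width at most $2d$ is a product of projections and nonexpansive affine mappings of $\mathbb R^{2d}$. By Proposition 3.1(ii), such networks cannot approximate $T_*$. ∎

### 3.4 Proof of Theorem 2.4 and Corollary 2.2

Every product in (ii) is nonexpansive and fixes $Z\times\{0\}$ pointwise. Hence (ii) implies (i).

Assume (i). Call a half-space of $\widehat H=H\oplus\ell^2$ *admissible* if it contains $Z\times\{0\}$. For tuples $z,z'\in\widehat H^n$, write $z\rightsquigarrow z'$ if $\max_i\|\Pi z_i-z_i'\|$ can be made arbitrarily small by products $\Pi$ of projections onto admissible half-spaces. This relation is transitive by Lemma 2.3(b), and it is closed under limits in $z'$. By Lemma 2.3(a), it suffices to prove
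$$\big((x_i,0)\big)_{i\le n}\rightsquigarrow\big((Tx_i,0)\big)_{i\le n}\quad\text{for all }x_1,\dots,x_n\in H.\tag{3.7}$$

**Step 1.** *Suppose that $z$ and $z'$ differ only in entry $r$, and that $\|z_r'-u\|\le\|z_r-u\|$ for all $u$ in $Y=(Z\times\{0\})\cup\{z_i:i\ne r\}$. Then $z\rightsquigarrow z'$.*

Write $z_r=\mu+\rho a$ and $z_r'=\mu-\rho a$, where $\rho>0$ and $\|a\|=1$. The assumption says that $\langle a,u-\mu\rangle\le0$ on $Y$. Choose a unit vector $e\in\{0\}\times\ell^2$ orthogonal to $z_1,\dots,z_n,z_r'$. Then $e\perp a$, and $\langle e,u-\mu\rangle=0$ on $Y$.

For $k\ge3$ and $\theta_j=j\pi/k$, put
$$\omega_j=a\cos\theta_j+e\sin\theta_j,\qquad\nu_j=a\sin\theta_j-e\cos\theta_j.$$
The half-spaces $G_j=\{u:\langle\nu_j,u-\mu\rangle\le0\}$, $1\le j\le k$, contain $Y$. Also
$$\omega_{j-1}=\cos(\pi/k)\,\omega_j+\sin(\pi/k)\,\nu_j.$$
Therefore $P_{G_k}\cdots P_{G_1}$ fixes $Y$ pointwise and sends $z_r$ to $\mu-\rho\cos^k(\pi/k)\,a$. This point tends to $z_r'$ as $k\to\infty$.

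**Step 2.** *If $x_1,\dots,x_n\in H$ and $y_1,\dots,y_n\in\ell^2$ are given, with the $y_i$ linearly independent, then $((x_i,y_i))_i\rightsquigarrow((Tx_i,0))_i$.*

For $t\in[0,1]$, put
$$d_i=Tx_i-x_i,\qquad x_i(t)=x_i+td_i,$$
$$M_{ij}(t)=\langle y_i,y_j\rangle+t(1-t)\langle d_i,d_j\rangle,$$
$$E_{ij}(t)=(1-t)\|x_i-x_j\|^2+t\|Tx_i-Tx_j\|^2+\|y_i-y_j\|^2.$$
Each matrix $M(t)$ is positive definite, and each function $E_{ij}$ is nonincreasing.

For $\tau=(t_1,\dots,t_n)\in[0,1]^n$, define a symmetric matrix $M^\tau$ by $M^\tau_{ii}=M_{ii}(t_i)$ and
$$2M^\tau_{ij}=\|x_i(t_i)-x_j(t_j)\|^2+M^\tau_{ii}+M^\tau_{jj}-E_{ij}(\max\{t_i,t_j\})\qquad(i\ne j).$$
This matrix depends continuously on $\tau$. By Lemma 2.2, it equals $M(t)$ when $\tau=(t,\dots,t)$. By compactness, there is an integer $l$ such that $M^\tau$ is positive definite whenever $\max_it_i-\min_it_i\le1/l$.

Say that a tuple has *type* $\tau$ if its entries are $z_i=(x_i(t_i),\zeta_i)$, where the $\zeta_i$ have Gram matrix $M^\tau$. For such a tuple, and for $u\in Z$,
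$$\begin{aligned}\|z_i-z_j\|^2&=E_{ij}(\max\{t_i,t_j\}),\\ \|z_i-(u,0)\|^2&=(1-t_i)\|x_i-u\|^2+t_i\|Tx_i-u\|^2+\|y_i\|^2.\end{aligned}\tag{3.8}$$
The second line again uses Lemma 2.2. Since $T$ is nonexpansive and $Tu=u$, both expressions are nonincreasing in every coordinate of $\tau$.

The initial tuple has type $(0,\dots,0)$. Raise the coordinates of $\tau$ in cyclic order, by $1/l$ at a time. Raising $t_r$ changes only row and column $r$ of $M^\tau$, and the new matrix is positive definite. We can therefore realize it by changing only $\zeta_r$. Indeed, its prescribed inner products determine its component in the span of the other $\zeta_i$. Positive definiteness leaves a positive squared length for its orthogonal component.

By (3.8) and Step 1, each resulting tuple is reachable from the preceding one. We end with a tuple $((Tx_i,\zeta_i))_i$.

Finally, take an orthonormal basis of the span of the vectors $(0,\zeta_i)$, and project onto the hyperplanes through $0$ orthogonal to its members. Each of these projections is a product of two admissible half-space projections. The result is $((Tx_i,0))_i$.

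**Step 3.** *Reduction of (3.7) to Step 2.*

Put $h_Z(a)=\sup_{u\in Z}\langle a,u\rangle$, and let $\mathcal B$ be the convex cone on which $h_Z$ is finite.

If $v\perp\mathcal B$, then $Z+\mathbb Rv\subset Z$ by the separation theorem. Let $R$ be a nonexpansive mapping that fixes $Z$ pointwise, and take $u\in Z$. The inequalities $\|Rx-u-tv\|\le\|x-u-tv\|$, for all real $t$, give $\langle Rx-x,v\rangle=0$ for every $x$. Hence $\langle R(x+v)-Rx,v\rangle=\|v\|^2$, and nonexpansiveness forces
$$R(x+v)=Rx+v.$$
This applies to $T$. It applies equally to admissible products on $\widehat H$, with $(v,0)$ in place of $v$.

In proving (3.7), we may therefore discard points and assume that no difference $x_i-x_j$, $i\ne j$, is orthogonal to $\mathcal B$. We may also assume that no $x_i$ lies in $Z$.

There is then $\bar a\in\mathcal B$ for which the numbers $\langle\bar a,x_i\rangle$ are distinct. To find it, choose vectors $q_1,\dots,q_P\in\mathcal B$ that together distinguish all pairs. Take $\bar a=\sum_ls^lq_l$, where $s>0$ avoids the roots of finitely many nonzero polynomials.

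We claim that the vectors
$$\big((\langle a,x_i\rangle-b)_+\big)_{i\le n},\qquad a\in\mathcal B,\quad b\ge h_Z(a),\tag{3.9}$$
span $\mathbb R^n$. Let $\gamma\in\mathbb R^n$ be nonzero, and let $I$ be its support. Choose $i_0\in I$ and $a_0$ with $\langle a_0,x_{i_0}\rangle>h_Z(a_0)$. For small $s>0$, the vector $a=a_0+s\bar a$ still satisfies $\langle a,x_{i_0}\rangle>h_Z(a)$, and the numbers $\langle a,x_i\rangle$ are distinct. We can thus choose $b\ge h_Z(a)$ so that exactly one $i\in I$ has $\langle a,x_i\rangle>b$. The corresponding vector (3.9) is not orthogonal to $\gamma$. This proves the claim.

Choose pairs $(a_l,b_l)$, $1\le l\le n$, whose vectors (3.9) form a basis. For $\eta>0$, project successively onto the admissible half-spaces
$$\big\{(x,y):\eta(\langle a_l,x\rangle-b_l)\le y^{(l)}\big\},\qquad l=1,\dots,n,$$
where $y^{(l)}$ is the $l$th coordinate of $y$. By the formula in Example C, the point $(x_i,0)$ is sent to a point $(x_i^\eta,y_i^\eta)$ with
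$$x_i^\eta=x_i+O(\eta^2),\qquad(y_i^\eta)^{(l)}=\eta(\langle a_l,x_i\rangle-b_l)_++O(\eta^3)\quad(l\le n).$$
For small $\eta$, the vectors $y_i^\eta$ are linearly independent. Step 2 now gives $((x_i,0))_i\rightsquigarrow((Tx_i^\eta,0))_i$. Letting $\eta\to0$ proves (3.7). ∎

*Proof of Corollary 2.2.* By Lemma 2.1, $\Omega$ is closed and convex, and $\Psi_r$ fixes each of its points. We check that $\Psi_r$ is nonexpansive.

Put $L(u,v)=(Au,Bv)$, so that $\|L\|=\max\{\|A\|,\|B\|\}$. On $H_3\oplus H_3$, define $J(a,b)=(w,w)$ with $w=T_r^h(\frac{a+b}2)$. Lemma 2.1 shows that $J$ is firmly nonexpansive. By (1.2), so is $R=I-J$. With $\Delta=RLz-RLz'$, we get
$$\|z-z'-\xi L^*\Delta\|^2\le\|z-z'\|^2-\xi(2-\xi\|L\|^2)\|\Delta\|^2\le\|z-z'\|^2.$$
Hence
$$\Psi_r=(P_C\times P_Q)\circ(I-\xi L^*RL)\circ(T_r^f\times T_r^g)$$
is nonexpansive.

Apply Theorem 2.4 to $\Psi_{r_n}$ with $Z=\Omega$, on the compact set $\Psi_{r_{n-1}}\cdots\Psi_{r_1}(D)$, with error $2^{-n-1}\varepsilon$. Concatenate the resulting lists of half-spaces. By Lemma 2.3(b), the accumulated error is less than $\varepsilon$. ∎

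## 4 An example of Theorem 2.1

**Example 4.1** Let $K=\mathbb R_+^2$, and let
$$F(x,y)=\langle Rx,y-x\rangle,\qquad R(x_1,x_2)=(-x_2,x_1).$$
This bifunction satisfies (A1)-(A4). The equation $z=T_1^Fx$ means that
$$x=z+Rz-w\quad\text{for some }w\ge0,\qquad z\ge0,\qquad\langle z,w\rangle=0.$$
On the sector where $w=0$, the resolvent is the nonsymmetric matrix $\frac12(I-R)$. Proximal mappings are gradients, so $T_1^F$ is not a proximal mapping of $\mathbb R^2$.

The nonexpansive mapping $T=2T_1^F-I$ is linear on each of four sectors. On their boundary rays it is given by
$$(1,1)\mapsto(1,-1),\qquad(-1,1)\mapsto(1,1),\qquad(-1,0)\mapsto(1,0),\qquad(0,-1)\mapsto(0,1).$$
The convex hull of its graph is therefore the cone
$$C=\operatorname{cone}\{(1,1,1,-1),\ (-1,1,1,1),\ (-1,0,1,0),\ (0,-1,0,1)\}\subset\mathbb R^4.$$

Since $\langle z,x-z\rangle=0$, we have $\|Tx\|=\|x\|$. Thus the function $e$ in (3.2) vanishes. In this example, the construction for Theorem 2.1(b) needs neither the extra coordinate nor a bounded domain. With
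$$C_j=\Big\{\Big(a\cos\frac{j\pi}{2k},\ b\sin\frac{j\pi}{2k}\Big):(a,b)\in C\Big\},\qquad1\le j\le k,$$
relations (3.2) and (1.1) give
$$P_{C_k}\cdots P_{C_1}(x,0)=(0,c_kTx)\quad\text{for all }x\in\mathbb R^2.$$
For instance, $c_4\approx0.729$ and $c_{100}\approx0.988$.

For $k=2$ we have $C_1=C$, and the first step reads $P_C(x,0)=(\frac12x,\frac12Tx)$. So $T_1^Fx$ is obtained by projecting $(x,0)$ onto one polyhedral cone and adding the two halves of the result.

## 5 Conclusion

Once the space may be enlarged, products of half-space projections approximate every nonexpansive mapping on compact sets. This includes all resolvents of bifunctions satisfying (A1)-(A4), and the mapping (1.3) used for BSEP under the step size condition of Corollary 2.2. For exact factorization between orthogonal subspaces with $k$ factors, the sharp Lipschitz threshold is $\cos^k(\pi/2k)$. For self-mappings of $\mathbb R^d$ with $d\ge2$, general equilibrium resolvents save exactly one dimension over half-space projections.

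These are representation theorems. The sets depend on the mapping being represented, and we make no claim that they give faster algorithms. We have not determined the least ambient dimension for mappings between spaces of different dimensions. We also do not know whether a fixed finite number of extra dimensions suffices in Theorem 2.4 when $H$ is finite-dimensional.
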